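# The Price of Dependent Inputs in MMD-based Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

MMD-based variable importance was designed to find a few inputs, possibly dependent, that preserve the conditional distribution of an output. We determine how well any method can do this. Suppose that the kernel embedding of the conditional distribution is a Lipschitz function of $s$ out of $p\ge 2s$ inputs in $[0,1]$, and measure a selected set of $s$ inputs by the squared MMD that it loses. For fixed $s\ge5$ and $p$, the minimax loss from $n$ observations has order $n^{-4/(s+4)}$ for independent inputs with densities bounded above and below. It has order $n^{-8/(3s+4)}$ for an unknown joint density between $1/\kappa$ and $\kappa$, with $\kappa$ a large enough constant, and order $(n\log n)^{-2/s}$ for arbitrary inputs. These rates are also the thresholds on the unnormalized importance for exact recovery of the relevant inputs. For arbitrary inputs and each fixed $s\ge2$, we find the rate jointly in $n$ and $p$ whenever $\log p\le n$. It shows that dependence costs at most a constant factor if $s\le4$ or $\log p\ge n^{1-4/s}$.

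## 1 INTRODUCTION

**Context and Objectives.** Distributional Random Forests (Ćevid et al., 2022) estimate the conditional law of an output through its kernel embedding. Building on Da Veiga (2021), Bénard, Näf and Josse (2024) score an input by the squared Maximum Mean Discrepancy (MMD) lost when that input is dropped. They prove that their estimate of this score is consistent, and use it for backward elimination. Their goal is a small set of inputs that retains the conditional law, and they identify dependent inputs of unknown distribution as a central difficulty. Consistency leaves two questions open. How good can the selected set be? And does dependence make the problem harder for every method, or only for existing ones?

The closest sharp result is due to Comminges and Dalalyan (2012). In the Gaussian white noise model, which idealizes uniform inputs, with smoothness one and a fixed number $s$ of relevant variables, the threshold for variable selection is

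$$r_0=\frac{\log p}{n}+\Big(\frac{\log p}{n^2}\Big)^{2/(s+4)}. \tag{1}$$

Their procedure for random designs uses the design density. Lafferty and Wasserman (2008) and Bertin and Lecué (2008) work under stronger smoothness. The forward selection methods of Azadkia and Chatterjee (2021) and Huang, Deb and Sen (2022) allow unknown dependent inputs. Their guarantees require a stepwise signal condition and come without matching lower bounds. Gao and Aragam (2025) study optimal selection under dependence in the linear model.

Rough design densities are also known to matter for estimating functionals (Robins et al., 2008), with recent progress for the noise variance (Aronow and Lopatto, 2026; Dobriban et al., 2026). Such lower bounds do not transfer to selection, because a method can find the right variables without estimating any importance accurately.

**Motivating example.** Suppose that eight of sixteen inputs are relevant, and that we want eight inputs losing at most $r$ in squared MMD. Table 1 gives the order of the necessary and sufficient sample size. The first three entries follow from Corollary 1. The last is the classical cost of learning a Lipschitz regression function of eight known inputs (Stone, 1982). Dependence thus has a polynomial cost, which comes in two steps. Even so, selection remains polynomially easier than learning, so no analysis through the error of a refitted learner can reach the optimal rates.

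| Independent inputs | Density in $[1/\kappa,\kappa]$, $\kappa$ large | Arbitrary inputs | Learning |
|:-:|:-:|:-:|:-:|
| $r^{-3}$ | $r^{-7/2}$ | $r^{-4}/\log(1/r)$ | $r^{-5}$ |

*Table 1: Sample size for loss $r$ when $s=8$.*

**Contributions.** We define the selection problem and two selectors in Section 2, and state upper and lower bounds in Section 3. To our knowledge, the two selection rates for dependent inputs are new, even for a binary output. The main work lies in their lower bounds. In each case we build models that are exactly sparse and Lipschitz on disjoint sets of inputs, and that the data cannot tell apart.

Several ingredients have precedents. Comparing outputs after sorting the inputs is the idea behind Chatterjee's (2021) coefficient, and Lin and Han (2023) and Klein and Rochet (2023) use several lags. Fourth-order statistics appear in conditional independence testing (Canonne et al., 2018; Neykov et al., 2021). An effective sample size of $n\log n$, and lower bounds based on Chebyshev polynomials, come from support size estimation (Valiant and Valiant, 2011; Wu and Yang, 2019). The lower bound for independent inputs is a classical mixture argument, included for completeness.

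## 2 MMD-BASED VARIABLE SELECTION

We observe $n$ independent copies of $(X,Y)$, with $X\in[0,1]^p$. Let $k$ be a bounded measurable kernel on the output space, with separable reproducing kernel Hilbert space $\mathcal H$. For $J\subset[p]=\{1,\dots,p\}$, put

$$\xi=k(Y,\cdot),\qquad \mu(X)=\mathbb E[\xi\mid X],\qquad \mu_J(X)=\mathbb E[\xi\mid X^{(J)}].$$

We write $|\cdot|$ for the supremum norm, and set

$$L=\log p,\qquad \Theta=n^{1-4/s}/L .$$

**Theoretical selection loss.** The loss of a set $J$ is

$$\mathcal E(J)=\mathbb E\,\mathrm{MMD}^2\big(\mathbb P_{Y\mid X},\mathbb P_{Y\mid X^{(J)}}\big)=\mathbb E\|\mu(X)-\mu_J(X)\|^2 .$$

It is nonincreasing in $J$. The importance of Bénard et al. (2024) is $\Delta_j/\mathcal E(\emptyset)$, where $\Delta_j=\mathcal E([p]\setminus\{j\})$ is the unnormalized importance. A selector $\hat J$ is a possibly randomized rule that returns $s$ inputs. The minimax loss over a class $\mathcal P$ is

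$$R_n(\mathcal P)=\inf\Big\{r:\ \inf_{\hat J}\sup_{P\in\mathcal P}\mathbb P\big(\mathcal E(\hat J)>r\big)\le 0.1\Big\}.$$

**Sorting selector.** There is a surjection $\gamma:[0,1]\to[0,1]^s$ with $|\gamma(a)-\gamma(a')|^s\le C_s|a-a'|$ (Milne, 1980). Let $\iota(x)=\min\gamma^{-1}(x)$. For each $J$ of size $s$, sort the observations by $\iota(X_i^{(J)})$, breaking ties with independent uniform variables. The selector minimizes a score $\Lambda(J)$, whose form depends on $\Theta$.

If $\Theta\le1$, cut the sorted sample into consecutive groups $b$ of sizes between $M$ and $2M$, where $M=\lceil\Theta^{-s/(s+4)}\rceil+1$. With $\bar\xi_b$ the group mean, let

$$\Lambda(J)=\frac1n\sum_b\frac{|b|}{|b|-1}\sum_{i\in b}\|\xi_i-\bar\xi_b\|^2. \tag{2}$$

If $\Theta>1$, take $D=\lceil c\log(e+\Theta)\rceil$ for a small constant $c$. With indices taken modulo $n$, let

$$\Lambda(J)=\sum_{l=1}^{2D+1}\frac{a_l}{2n}\sum_{i=1}^n\|\xi_{(i)}-\xi_{(i+l)}\|^2, \tag{3}$$

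where the signed weights $a_l$ are given by the following proposition.

**Proposition 1.** *Let $1\le D\le n/4$, and let $\beta_l$ be the $\mathrm{Beta}(l,n-l)$ density. There are weights with $\sum_{l\le 2D+1}|a_l|\le C^D$ such that $K=\sum_la_l\beta_l$ is a probability density on $[0,1]$ with mean at most $4/(nD)$.*

Because $K\ge0$, the bias of (3) is nonnegative for every $J$. This matters since $\mu_J$ need not be smooth when $J$ is wrong.

**Four-point selector.** Split $[0,1]$ into $q$ equal intervals. Each set $J$ of size $s$ then defines $m=q^s$ cells of $[0,1]^p$. For a second set $J'$ of size $s$, consider the Hilbert space of $\mathcal H$-valued functions that are constant on $J'$-cells, with the Lebesgue $L^2$ norm. Let $\delta_x$ be $m$ times the indicator of the $J'$-cell of $x$. For two observations $O=(X,\xi)$ and $O'=(X',\xi')$, define

$$W(O,O')=m\,\mathbf 1\{X,X'\text{ lie in the same }J\text{-cell}\}\,(\xi-\xi')\,\delta_X. \tag{4}$$

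If the inputs are known to be independent, use instead

$$W(O,O')=\xi\,(\delta_X-\delta_{\tilde X}),\qquad \tilde X=(X^{(J)},X'^{(J^c)}). \tag{5}$$

Divide the sample into $\lceil32sL\rceil$ batches, each made of four groups of size $N=\lfloor n/(4\lceil32sL\rceil)\rfloor$. In each batch, average $W$ over the $N^2$ pairs from the first two groups to get $\hat\theta$, and over those from the last two groups to get $\hat\theta'$. Let $T_{J,J'}$ be the median of $\langle\hat\theta,\hat\theta'\rangle$ over the batches. The selector minimizes $\max_{J'}T_{J,J'}$. It thus keeps the set whose residuals are least explained by any rival set. Both selectors need only kernel evaluations.

## 3 THEORETICAL PROPERTIES

We use the following assumptions.

**(K1)** For all $y$, $k(y,y)\le1$, and there are outputs $y_+,y_-$ with $k(y_+,\cdot)\ne k(y_-,\cdot)$.

**(D1)** Any $2s$ inputs have a joint density with values in $[1/\kappa,\kappa]$.

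**(D2)** There is a set $S$ of $s$ inputs such that $\|\mu(x)-\mu(x')\|\le|x^{(S)}-x'^{(S)}|$ for all $x,x'$.

Assumption (K1) covers the Gaussian kernel in any output dimension. It also covers ordinary regression, through the linear kernel on $[-1,1]$. Assumptions (D1) and (D2) are sparse versions of the first two data assumptions of Bénard et al. (2024). We assume no smoothness of the density, or of $\mu_J$ for other sets $J$.

Let $\mathcal P_{\rm all}$ be the class of distributions satisfying (D2). Let $\mathcal P_{\rm dens}$ be the subclass that also satisfies (D1), and $\mathcal P_{\rm ind}$ the subclass of $\mathcal P_{\rm dens}$ with independent inputs.

**In all the results below, (K1) holds, $s\ge2$, $p\ge2s$, $L\le n$ and $n\ge n_0$.** The number $n_0$ and the constants in $\lesssim$ and $\asymp$ depend only on $s$, $\kappa$ and $k$. In Corollary 1 they may also depend on $p$. Proofs are in Appendix A.

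**Arbitrary inputs.** Without any assumption on the input distribution, we obtain the rate jointly in $n$ and $p$.

**Theorem 1.** *With $r_0$ as in (1),*

$$R_n(\mathcal P_{\rm all})\asymp r_0+\big(n\log(e+\Theta)\big)^{-2/s},$$

*and the sorting selector attains this rate. Moreover $R_n(\mathcal P_{\rm ind})\gtrsim r_0$. In particular, if $s\le4$ or $L\ge n^{1-4/s}$, all three classes have minimax loss of order $r_0$.*

The lower bound uses groups of nearly identical inputs. The information that separates the groups sits in regions that rarely receive an observation. We mask it with small clusters of atoms on which every group explains the output exactly.

**Bounded densities.** Assumption (D1) removes part of the cost of dependence, but not all of it.

**Theorem 2.** *Let $s\ge5$. For every $\kappa\ge1$, the four-point selector gives*

$$R_n(\mathcal P_{\rm dens})\lesssim(L/n)^{8/(3s+4)},\qquad R_n(\mathcal P_{\rm ind})\lesssim(L/n)^{4/(s+4)}.$$

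*The first bound uses (4) with $q=\lceil N^{4/(3s+4)}\rceil$, and the second uses (5) with $q=\lceil N^{2/(s+4)}\rceil$.*

**Theorem 3.** *Let $s\ge5$. There is $\kappa_0(s)$ such that, for $\kappa\ge\kappa_0(s)$,*

$$R_n(\mathcal P_{\rm dens})\gtrsim n^{-8/(3s+4)}.$$

*This holds even if the joint density of all $p$ inputs is required to lie in $[1/\kappa,\kappa]$.*

To prove Theorem 3, we construct a random density under which a signal carried by one block of inputs is imitated by another block. The imitation is exact on generic configurations of up to three observations. This is why a statistic of order four is optimal.

**The three rates.** Together, the theorems give the following result.

**Corollary 1.** *Fix $s\ge5$, $p\ge2s$ and $\kappa\ge\kappa_0(s)$. Then*

$$R_n(\mathcal P_{\rm ind})\asymp n^{-\frac4{s+4}},\qquad R_n(\mathcal P_{\rm dens})\asymp n^{-\frac8{3s+4}},\qquad R_n(\mathcal P_{\rm all})\asymp(n\log n)^{-\frac2s}.$$

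*In each class, some selector returns $S$ with probability at least $0.9$ whenever $\min_{j\in S}\Delta_j\ge CR_n$. No selector does so uniformly over the distributions of the class with $\min_{j\in S}\Delta_j\ge cR_n$.*

By Theorems 1–3, the three exponents of $R_n$ remain exact when $p$ grows with $\log p=n^{o(1)}$.

## 4 CONCLUSION

For Lipschitz embeddings with two to four relevant inputs, dependence does not change the optimal rate of MMD-based selection. From five relevant inputs onward, and for moderate $p$, it does, and density bounds recover only part of the loss.

Several questions remain. Under (D1) we have not determined the exact dependence on $\log p$, or the rate for $1<\kappa<\kappa_0(s)$. Our selectors search over all subsets of size $s$, and we have not evaluated them empirically. Their rates provide a benchmark for forests and for recursive feature elimination.

## A Proofs

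The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, $J$ and $J'$ have size $s$.

### A.1 Proposition 1 and the upper bound in Theorem 1

**Proof of Proposition 1.** The orthogonal polynomial of degree $D+1$ for the weight $(1-h)^{n-2-2D}$ on $[0,1]$ is the Jacobi polynomial

$$P(h)={}_2F_1(-D-1,\,n-D;\,1;\,h)=1-e_1h+e_2h^2-\cdots,$$

where $e_1=(D+1)(n-D)$ and $e_2=D(D+1)(n-D)(n-D+1)/4\le e_1^2/4$. Its zeros $h_i$ lie in $(0,1)$ and satisfy $\sum h_i^{-1}=e_1$ and $\sum h_i^{-2}=e_1^2-2e_2\ge e_1^2/2$. So the smallest zero satisfies $h_0\le2/e_1\le4/(nD)$.

Let $K$ be the probability density proportional to

$$(1-h)^{n-2-2D}\big(P(h)/(h-h_0)\big)^2 .$$

Orthogonality gives $\int(h-h_0)K=0$, so $K$ has mean $h_0$. The span of $\beta_1,\dots,\beta_{2D+1}$ consists of $(1-h)^{n-2-2D}$ times the polynomials of degree at most $2D$. Hence $K=\sum a_l\beta_l$, with $\sum a_l=1$.

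To bound the weights, set $x=h/(1-h)$. Then $K(h)\,dh=(1+x)^{-n}Q(x)\,dx$, where

$$Q(x)=(n-1)\sum_la_l\binom{n-2}{l-1}x^{l-1}\ge0 .$$

The polynomial $y\mapsto(D/n)Q(Dy/n)$ therefore has $L^1[0,1]$ norm at most $e^D$. Expanding it in shifted Legendre polynomials shows that its coefficients are at most $C^D$ in absolute value. Since $\binom{n-2}{l-1}\ge(n/4D)^{l-1}$, we get $|a_l|\le C^D$. ∎

**Proof of the upper bound.** Fix $J$. Let $\iota_i=\iota(X_i^{(J)})$, with distribution function $F$, and let $V_i$ be the tie-breakers. The variables

$$U_i=F(\iota_i-)+V_i\big(F(\iota_i)-F(\iota_i-)\big)$$

are independent and uniform. They give the sorted order, and $\iota_i=F^{-1}(U_i)$. Write $\mu_J(X_i)=\varphi_J(U_i)$. Given the $U_i$, the residuals $e_i=\xi_i-\mu_J(X_i)$ are independent and centered, with norm at most $2$. For $J=S$, Assumption (D2) gives

$$\|\varphi_S(u)-\varphi_S(u')\|^2\le C\,|F^{-1}(u)-F^{-1}(u')|^{2/s}. \tag{6}$$

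*Case $\Theta\le1$.* The score (2) equals $n^{-1}\langle\xi,Q\xi\rangle$, for a block matrix $Q$ with unit diagonal and $0\preceq Q\preceq2I$. Put $b_J=n^{-1}\langle\mu_J,Q\mu_J\rangle\ge0$ and $\hat\ell_J=n^{-1}\sum\|e_i\|^2$. Then

$$\Lambda(J)=b_J+\hat\ell_J+\frac2n\langle e,Q\mu_J\rangle-\frac1n\sum_b\frac{\|\sum_{i\in b}e_i\|^2-\sum_{i\in b}\|e_i\|^2}{|b|-1}.$$

Each of the next three bounds holds for all $J$ simultaneously with probability at least $0.99$.

1. Since $\|Q\mu_J\|^2\le2nb_J$, Hoeffding's inequality bounds the third term in absolute value by $C\sqrt{b_JL/n}\le b_J+CL/n$.
2. The Hilbert space Hoeffding inequality (Pinelis, 1994) gives $\mathbb P(\|\sum_{i\in b}e_i\|\ge t)\le2e^{-t^2/(8|b|)}$. So the summands of the last term are conditionally independent, centered and uniformly subexponential. By Bernstein's inequality, that term is at most $C\zeta$ in absolute value, where $\zeta=\sqrt{L/(nM)}+L/n$.
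3. The difference $\hat\ell_J-\hat\ell_S$ is an average of independent bounded variables with mean $\mathcal E(J)$ and second moment at most $16\,\mathcal E(J)$. By Bernstein's inequality, it is at least $\mathcal E(J)/2-CL/n$.

From $\Lambda(\hat J)\le\Lambda(S)$ we deduce $\mathcal E(\hat J)\le C(b_S+\zeta)$. The ranges of $\iota$ over the groups have total length at most one. So (6) and concavity give $b_S\le C(M/n)^{2/s}$. Our choice of $M$ yields $\mathcal E(\hat J)\le Cr_0$.

*Case $\Theta>1$.* View the $U_i$ as points of $\mathbb R/\mathbb Z$. The gap from $U_i$ to its $l$-th successor has density $\beta_l$ and is independent of $U_i$. Therefore

$$\mathbb E\Lambda(J)=\mathbb E\|\xi-\mu(X)\|^2+\mathcal E(J)+\frac12\iint\|\varphi_J(u+h)-\varphi_J(u)\|^2K(h)\,du\,dh .$$

The last term is nonnegative. For $J=S$, we have $\int|F^{-1}(u+h)-F^{-1}(u)|\,du\le2h$. So (6), Jensen's inequality and Proposition 1 bound that term by $C(nD)^{-2/s}$.

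Replacing one observation changes $O(l)$ pairs at lag $l$, and hence changes $\Lambda(J)$ by at most $C^D/n$. By McDiarmid's inequality, with probability at least $0.9$,

$$\max_J|\Lambda(J)-\mathbb E\Lambda(J)|\le C^D\sqrt{L/n}=C^Dn^{-2/s}\Theta^{-1/2}.$$

If the constant in the definition of $D$ is small enough, this is at most $Cn^{-2/s}\Theta^{-1/4}\le C(nD)^{-2/s}$. Thus $\mathcal E(\hat J)\le C(nD)^{-2/s}$. ∎

### A.2 Theorem 2

We may assume $N\ge1$, since otherwise the claim follows from $\mathcal E\le1$. Let $\theta_{J,J'}=\mathbb EW$. For every function $u$ that is constant on $J'$-cells,

$$\langle u,\theta_{J,J'}\rangle=\mathbb E\big[w\,\langle u(X),\ \mu(X)-\mathbb E[\mu(X)\mid\mathcal G]\rangle\big]. \tag{7}$$

For (4), $\mathcal G$ is generated by the $J$-cell of $X$, and $w$ is $m$ times the probability of that cell. For (5), $\mathcal G=\sigma(X^{(J)})$ and $w=1$. In both cases $w$ is $\mathcal G$-measurable and lies in $[1/\kappa,\kappa]$.

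**Claim.** *For all $J$ and $J'$, $\|\theta_{S,J'}\|\le C/q$ and $\mathcal E(J)\le C(\|\theta_{J,S}\|^2+q^{-2})$.*

*Proof.* The first bound follows from (7) and (D2). For the second, let $\mu^\circ$ be constant on $S$-cells with $\|\mu-\mu^\circ\|_\infty\le1/q$, and put

$$u=\mu^\circ-\int\mu^\circ\,dx^{(S\setminus J)} .$$

Then $\mu^\circ-u$ is $\mathcal G$-measurable, and $u$ is Lebesgue-orthogonal to every function of $x^{(J)}$. Using (7), and (D1) on $J\cup S$,

$$\langle u,\theta_{J,S}\rangle\ge\mathbb E\big[w\|u-\mathbb E[u\mid\mathcal G]\|^2\big]-C\|u\|/q\ge\kappa^{-2}\|u\|^2-C\|u\|/q .$$

So $\|u\|\le C(\|\theta_{J,S}\|+1/q)$. Finally, $\mathcal E(J)\le\mathbb E\|\mu-(\mu^\circ-u)\|^2\le2\kappa\|u\|^2+2q^{-2}$. □

We now bound the covariance operator $\Sigma$ of $\hat\theta$. A two-sample average with scalar or Hilbert-valued kernel $\Phi$ has variance at most

$$N^{-1}\big(\mathbb E\|\mathbb E[\Phi\mid O]\|^2+\mathbb E\|\mathbb E[\Phi\mid O']\|^2\big)+N^{-2}\,\mathbb E\|\Phi\|^2 .$$

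For (4) and $\|u\|=1$, we have $|\langle u,W\rangle|\le2m\|u(X)\|\mathbf 1\{\text{same }J\text{-cell}\}$. With $\Phi=\langle u,W\rangle$, the three expectations are then at most $4\kappa^3$, $4\kappa^3$ and $4\kappa^2m$. The same pointwise bound holds for $\|W\|$, with $\sqrt m$ in place of $\|u(X)\|$. Hence

$$\|\Sigma\|_{\rm op}\le C\eta,\qquad\operatorname{tr}\Sigma\le Cm\eta,\qquad\text{where }\eta=N^{-1}+mN^{-2}.$$

For (5), we have $\mathbb E\langle u,W\rangle^2\le4\kappa$ and $\|W\|^2\le4m$, so these bounds hold with $\eta=N^{-1}$.

The product $\langle\hat\theta,\hat\theta'\rangle$ has mean $\|\theta\|^2$ and variance $2\langle\theta,\Sigma\theta\rangle+\operatorname{tr}\Sigma^2\le C(\eta\|\theta\|^2+m\eta^2)$. By Chebyshev's inequality, it is within $\frac12\|\theta\|^2+C\sqrt m\,\eta$ of its mean with probability at least $3/4$. By Hoeffding's inequality, all the medians $T_{J,J'}$ satisfy this bound, except with probability $p^{2s}e^{-4sL}\le0.1$.

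On that event, the inequality $T_{\hat J,S}\le\max_{J'}T_{S,J'}$ and the Claim give

$$\mathcal E(\hat J)\le C\big(q^{-2}+q^{s/2}\eta\big).$$

Substituting the two choices of $q$ proves the theorem. ∎

### A.3 Tools for the lower bounds, and independent inputs

From now on $Y\in\{y_+,y_-\}$, coded as $\pm1$, and $f(X)=\mathbb E[Y\mid X]$. Let $c_k=\|k(y_+,\cdot)-k(y_-,\cdot)\|/2\in(0,1]$. Then $\mathcal E(J)=c_k^2\,\mathbb E\operatorname{Var}(f\mid X^{(J)})$, and (D2) holds whenever $f$ is a $1$-Lipschitz function of $x^{(S)}$. Fix disjoint blocks $S_1,\dots,S_B$ of $s$ inputs, where $B=\lfloor p/s\rfloor\ge2$.

**Reduction to testing.** Under hypothesis $j$, we draw a distribution $P$ from a prior and generate data. A rule that does not depend on $j$ then tries to extract an $n$-sample of $P$ from the data. Suppose that:

(a) under each hypothesis, with probability at least $0.9$, the extraction succeeds and $\mathcal E(J)>r$ for all $J\ne S_j$;

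(b) every test for $j$ has average error at least $1/3$.

Applying a selector to the extracted sample gives a test. So its worst-case failure probability is at least $1/3-0.1>0.1$, and $R_n\ge r$.

With $B$ hypotheses, (b) holds if the laws of the data are all within Kullback–Leibler divergence $c_0L$ of one law, for a small constant $c_0=c_0(s)$. This follows from Fano's inequality when $B\ge4$, and from Pinsker's inequality otherwise.

**Lemma 1.** *Consider two priors on a design and a function $f$ with $|f|\le\varepsilon\le1$. Suppose that they give the same law to the design, and that each is invariant under $f\mapsto-f$. The data consist of an unlabeled part, which depends only on the design and specifies $N$ points, together with the labels of these points. Then the two densities of the data satisfy*

$$|\rho-\rho'|\le N^2\varepsilon^2(\rho+\rho').$$

*Proof.* We may assume $N\varepsilon\le1$. The unlabeled part has the same law under both priors. Given that part, a labeling $y$ has probability $2^{-N}\mathbb E\prod_i(1+y_if(x_i))$. Odd terms vanish by symmetry, so the expectation is within $\cosh(N\varepsilon)-1\le N^2\varepsilon^2$ of one. ∎

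**Proof that $R_n(\mathcal P_{\rm ind})\gtrsim r_0$.** Let $X$ be uniform, and put $\varepsilon^2=cr_0$, $q=\lfloor1/(2\pi s\varepsilon)\rfloor$ and $m=q^s$. Give independent random signs $\sigma_b$ to the $m$ cubes of side $1/q$ in $[0,1]^s$. Under hypothesis $j$, let

$$f(x)=\varepsilon\sigma_b\prod_{i\in S_j}\sin(2\pi qx^{(i)})\qquad\text{when }x^{(S_j)}\text{ lies in cube }b.$$

This function is $1$-Lipschitz, and $\mathcal E(J)=c_k^22^{-s}\varepsilon^2$ for $J\ne S_j$. Relative to the model $f=0$,

$$1+\chi^2=\mathbb E\Big(1+\frac{2^{-s}\varepsilon^2}{m}\sum_b\sigma_b\sigma_b'\Big)^n\le\cosh(n\varepsilon^2/m)^m .$$

The Kullback–Leibler divergence is thus at most $\min(n\varepsilon^2,n^2\varepsilon^4/m)$. This is at most $c_0L$ when $c$ is small. ∎

### A.4 The lower bound in Theorem 1

If $\Theta\le1$, then $n^{-2/s}\le r_0$, and A.3 suffices. Assume $\Theta>1$, which forces $s\ge5$.

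Write $x=(z,t)\in[0,1]^s\times[0,1]^s$. A *local model* consists of a finite measure $\nu$ on this space and a function $\phi$ from its support to $[-\frac12,\frac12]$. It is *$z$-admissible* if $|\phi(x)-\phi(x')|\le|z-z'|$, and *$t$-admissible* if the same holds with $t$. For $0<\varepsilon\le1$, let $P_{\nu,\phi}$ be the law of a Poisson process of intensity $\nu$ whose points carry independent labels with mean $\varepsilon\phi(x)$. Put $\phi_0(z)=s^{-1}\sum_i(z_i-\frac12)$.

**Lemma 2.** *There is $c>0$ with the following property. For each integer $D\ge2$, with $\lambda=c/D$, there are priors $\Pi_z$ and $\Pi_t$, on $z$-admissible and $t$-admissible local models respectively, such that:*

1. *under both priors, the total mass $|\nu|$ has mean at most $C\lambda$;*
2. *with probability at least $1/2$ the model is diffuse, meaning that $\nu=\lambda\,\mathrm{Leb}$ and $\phi=\pm\phi_0(z)$, respectively $\phi=\pm\phi_0(t)$;*
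3. *the mixture laws $P_z$ and $P_t$ of the labeled process satisfy*
$$\int\frac{(dP_z-dP_t)^2}{dP_z+dP_t}\le C\varepsilon^42^{-D}.$$

*Proof.* We approximate the diffuse model by a signed mixture of atomic models that are admissible in both senses, and then subtract this mixture.

*Step 1: one point.* Consider complex measures on finite labeled configurations. With superposition as convolution and the norm $\|M\|=\int2^N\,d|M|$, where $N$ is the number of points, they form a commutative Banach algebra. For $|v|\le\frac12$ and complex $|\varepsilon|\le1$, let

$$E(x,v)=\sum_{y=\pm1}\frac{1+y\varepsilon v}{2}\,\delta_{\{(x,y)\}}-\delta_\emptyset .$$

Then $\|E\|\le4$, and $P_{\nu,\phi}=\exp\int E(x,\phi(x))\,\nu(dx)$.

Interpolate at the $D+1$ Chebyshev extremal points of $[1/(100D),D/100]$. The Lagrange weights at zero form a signed measure $\tau$ with $\int Q\,d\tau=Q(0)$ for all polynomials of degree at most $D$. These weights alternate in sign, so that, with $T_D$ the Chebyshev polynomial,

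$$\int d|\tau|=T_D\Big(\frac{D^2+1}{D^2-1}\Big)\le\Big(\frac{D+1}{D-1}\Big)^D\le9 .$$

Let $\sigma=\int a^{-1}(\delta_a-\delta_0)\,\tau(da)$. It has total mass zero, and satisfies $\int d|\sigma|\le CD$ and $\int a\,d|\sigma|\le9$. Expanding the exponential gives

$$\Big\|\int\exp(aE)\,\sigma(da)-E\Big\|\le36\sum_{r>D}\frac{(D/25)^r}{r!}\le C2^{-D}. \tag{8}$$

*Step 2: admissible clusters.* For points $x_1,\dots,x_r$, let $d_{il}=\min(|z_i-z_l|,|t_i-t_l|)$ and $h_i=\frac12\min(1,\min_{l\ne i}d_{il})$. Every assignment of the values $\pm h_i$ to the points $x_i$ is admissible in both senses. We claim that

$$\int\prod_{i=1}^rh_i^{-1}\,dx_1\cdots dx_r\le C^rr!. \tag{9}$$

Let $h_i^-=\min(1,\min_{l<i}d_{il})$, and define $h_i^+$ likewise with $l>i$. Then $2h_i\ge h_i^-h_i^+$. By Cauchy–Schwarz and symmetry, the integral is at most $2^r\int\prod_i(h_i^-)^{-2}$. Since $s\ge3$, we have $\int(h_i^-)^{-2}dx_i\le Ci$, uniformly in $x_1,\dots,x_{i-1}$. Integrating in the order $x_r,\dots,x_1$ gives (9).

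*Step 3: the signed mixture.* Let $\phi$ be one of the four functions $\pm\phi_0(z),\pm\phi_0(t)$. For $r\ge0$ and signs $\varsigma_i$, consider the local model with $\nu=\sum_{i\le r}a_i\delta_{x_i}$ and values $\varsigma_ih_i$. Let $\Sigma_\phi$ be the signed measure that gives it the weight

$$\frac{\lambda^r}{r!}\prod_{i=1}^r\Big[\frac12\Big(1+\frac{\varsigma_i\phi(x_i)}{h_i}\Big)\,\sigma(da_i)\,dx_i\Big].$$

Let $\bar\Sigma$ be the positive measure obtained by replacing each bracket with $(2h_i)^{-1}|\sigma|(da_i)\,dx_i$. Then $|\Sigma_\phi|\le\bar\Sigma$. By (9), if $c$ is small,

$$\int d\bar\Sigma\le\sum_r(C\lambda D)^r\le2,\qquad\int|\nu|\,d\bar\Sigma\le C\lambda .$$

The total mass of $\Sigma_\phi$ is one, since only $r=0$ contributes to it.

Because $E$ is affine in $v$,

$$E(x_i,\phi(x_i))=\sum_{\varsigma=\pm1}\frac12\Big(1+\frac{\varsigma\phi(x_i)}{h_i}\Big)E(x_i,\varsigma h_i).$$

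Insert this identity in the series $P_{\lambda\mathrm{Leb},\phi}=\sum_r\frac{\lambda^r}{r!}\int\prod_iE(x_i,\phi(x_i))\,dx$. Replacing each $E(x_i,\varsigma h_i)$ by $\int\exp(aE(x_i,\varsigma h_i))\,\sigma(da)$ turns it into the series for $\int P\,d\Sigma_\phi$. For complex $\varepsilon$, we take that series as the definition. By (8), (9) and telescoping,

$$\Big\|P_{\lambda\mathrm{Leb},\phi}-\int P\,d\Sigma_\phi\Big\|\le\sum_rr(C\lambda)^r2^{-D}\le C2^{-D}. \tag{10}$$

Both series converge uniformly for $|\varepsilon|\le1$.

*Step 4: the priors.* The measure

$$\Pi_\phi=\frac{\delta_{(\lambda\mathrm{Leb},\phi)}+\bar\Sigma-\Sigma_\phi}{\int d\bar\Sigma}$$

is a probability measure. Let $\Pi_z$ be its average over $\phi=\pm\phi_0(z)$, and define $\Pi_t$ likewise. Properties 1 and 2 follow. Both priors are invariant under a change of sign of the function. Summing over the $\varsigma_i$ shows that they give the same law to $\nu$.

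The term $\bar\Sigma$ cancels in $P_z-P_t$. By (10), this difference extends analytically in $\varepsilon$ to the unit disc, with norm at most $C2^{-D}$. It is even in $\varepsilon$ and vanishes at zero. The Schwarz lemma, applied to its integral against any function bounded by $2^N$, gives $\|P_z-P_t\|\le C\varepsilon^22^{-D}$. By Lemma 1, the integral in property 3 is at most $\varepsilon^2\int N^2\,d|P_z-P_t|\le C\varepsilon^42^{-D}$. ∎

**End of the proof of Theorem 1.** Take $D=\lceil C_1\log(e+\Theta)\rceil$ with $C_1$ large. Put $q=\lceil(8n/\lambda)^{1/s}\rceil$, $m=q^s$ and $\varepsilon=1/(2q)$, so that $\varepsilon^2\asymp(nD)^{-2/s}$. Place $m$ cubes $c_b+\varepsilon[0,1]^s$ in $[0,1]^s$, at mutual distance at least $\varepsilon$.

For each cube $b$ and block $l$, toss a fair coin $\omega_{bl}\in\{z,t\}$. Map a local point $(z,t)$ of cube $b$ to the input whose block $S_l$ equals $c_b+\varepsilon z$ or $c_b+\varepsilon t$, according to $\omega_{bl}$. Set any remaining inputs to zero.

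Under hypothesis $j$, draw the local models $(\nu_b,\phi_b)$ independently from $\Pi_{\omega_{bj}}$. The law of $X$ is the image of $\sum_b\nu_b$, divided by $Z=\sum_b|\nu_b|$, and $f=\varepsilon\phi_b$ on cube $b$. By admissibility and the spacing of the cubes, $f$ is a $1$-Lipschitz function of $x^{(S_j)}$ on the support. It extends to such a function everywhere, with the same bound on $|f|$.

The data are the coins and the $m$ labeled Poisson processes. Compare their law with the one in which every cube has law $(P_z+P_t)/2$. Bounding the Kullback–Leibler divergence of each cube by its $\chi^2$ divergence, Lemma 2 gives a total of at most

$$Cm\varepsilon^42^{-D}\le CL\,\Theta D2^{-D}\le c_0L .$$

This proves (b).

For (a), at least $m/4$ cubes are diffuse with probability $1-o(1)$, and then $Z\ge2n$. So with probability $1-o(1)$ there are at least $n$ points, and $n$ of them chosen at random form an independent sample. By Markov's inequality, $Z\le Cm\lambda$ with probability at least $0.99$.

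Let $J\ne S_j$, so that $J$ misses a coordinate of $S_j$. Call a cube *useful* if it is diffuse and every other block meeting $J$ has the coin opposite to $\omega_{bj}$. Cubes are useful independently, each with probability at least $2^{-s-1}$. Except with probability $p^se^{-cm}=o(1)$, every such $J$ has at least $cm$ useful cubes. Within a useful cube, $\operatorname{Var}(f\mid X^{(J)},b)\ge\varepsilon^2/(12s^2)$. Hence $\mathcal E(J)\ge cm\lambda\varepsilon^2/Z\ge c\varepsilon^2$. ∎

### A.5 Theorem 3

We first solve a finite moment problem.

**Lemma 3.** *For every $\vartheta>0$ there are a positive probability vector $\pi$ on $\{1,2,3,4\}$, a nonzero function $F$ on this set, and symmetric matrices $G$ and $\Gamma$ with $G>0$ and $|\Gamma|\le\vartheta G$ entrywise, with the following property. Let $U,V$ be independent with law $\pi$, and put*

$$w(u)=\mathbb E\,G(u,V),\qquad H(u)=F(u)w(u),\qquad A(u)=\mathbb E[\Gamma(u,V)F(V)].$$

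*Then*

$$\mathbb EA^2=\mathbb EH^2,\qquad\mathbb E[A^2w]=\mathbb E[H^2w], \tag{11}$$

$$\mathbb E[H(U)F(U)G(U,V)w(V)]=\mathbb E[A(U)\Gamma(U,V)H(V)]=\mathbb EH^2\;\mathbb Ew. \tag{12}$$

*Proof.* Let $\alpha>0$ be small, and set $w=(1,\alpha^{-2},\alpha^{-3},\alpha^{-2})$. Define a symmetric matrix by

$$\omega_{11}=1,\qquad\omega_{12}=\omega_{23}=\alpha,\qquad\omega_{44}=\Omega,$$

with all remaining entries equal to $\alpha^3$. Its row sums satisfy $\omega_1\sim1$, $\omega_2\sim2\alpha$ and $\omega_3\sim\alpha$ as $\alpha\to0$. Let $F=(1,0,F_3,0)$, where $F_3>0$ solves

$$\sum_u\omega_uw_uF_u^2(w_u-w_2)=0. \tag{13}$$

Then $F_3\sim\alpha^{3/2}$, and

$$E_0:=\sum_u\omega_uw_uF_u^2\sim1,\qquad\tau:=E_0^{-1}\sum_{u,v}\omega_{uv}w_uw_vF_u^2\sim2/\alpha .$$

None of these three quantities depends on $\Omega$.

Let $Z=\sum_u\omega_u/w_u$. The ratio $\sum_u\omega_u/Z$ is close to one at $\Omega=0$, and tends to $\alpha^{-2}$ as $\Omega\to\infty$. We can therefore choose $\Omega>0$ so that it equals $\tau$.

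Put $a=(E_0\omega_2/w_2)^{1/2}\sim\sqrt2\,\alpha^{3/2}$. Let $\gamma$ be the symmetric matrix whose only nonzero entries are

$$\gamma_{23}=\gamma_{32}=\frac{(\tau-1)a}{F_3(w_3-1)}=O(\alpha^2),\qquad\gamma_{12}=\gamma_{21}=a-\gamma_{23}F_3=O(\alpha^{3/2}).$$

For small $\alpha$ we have $|\gamma_{uv}|\le\vartheta\omega_{uv}$. By construction, $\sum_v\gamma_{2v}F_v=a$ and $\sum_v\gamma_{2v}F_vw_v=\tau a$.

Finally, set

$$\pi_u=\frac{\omega_u}{Zw_u},\qquad G(u,v)=\frac{\omega_{uv}}{Z\pi_u\pi_v},\qquad\Gamma(u,v)=\frac{\gamma_{uv}}{Z\pi_u\pi_v}.$$

Then $\mathbb EG(u,V)=w_u$ and $\mathbb Ew=\tau$. The function $A$ vanishes except at $u=2$, where it equals $aw_2/\omega_2=E_0/a$. Hence $\mathbb EA^2=E_0/Z=\mathbb EH^2$. By (13), both sides of the second identity in (11) equal $w_2E_0/Z$. All three terms in (12) equal $\tau E_0/Z$. ∎

**Step 1: a random field.** In each unit lattice cube of $\mathbb R^s$, place a uniform site, with a class drawn from $\pi$ and a fair sign, all independently. For $z\in\mathbb R^s$, let $u(z)$ and $\sigma(z)$ be the class and sign of the nearest site in Euclidean distance. Let $\psi_0(z)$ be the distance to the second nearest site minus the distance to the nearest.

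The function $\psi_0$ is bounded and Lipschitz, and vanishes on the boundaries of the Voronoi cells. The function $(\mathbb E\psi_0(z)^2)^{1/2}$ is Lipschitz, periodic and positive, hence bounded below. Put

$$\psi=\psi_0/(\mathbb E\psi_0^2)^{1/2},\qquad\chi=\sigma\psi .$$

Then $\mathbb E\chi(z)^2=1$ for all $z$, and $|\chi|\le\Psi$ for a constant $\Psi(s)$ that does not depend on $\pi$. Take $\pi,F,G,\Gamma$ from Lemma 3 with $\vartheta=1/(2\Psi^2)$. The function $\chi F(u)$ is $C$-Lipschitz, since it vanishes on cell boundaries.

Rescale space by $\ell=c_1n^{-4/(3s+4)}$, with $c_1$ small. The field at a point depends only on nearby lattice cubes. So there is $\varrho=\varrho(s)$ such that its restrictions to sets at mutual distance greater than $\varrho\ell$ are independent. Let $(v,\psi',\chi')$ be an independent copy of $(u,\psi,\chi)$.

**Step 2: the two hypotheses.** Write $z=x^{(S_1)}$ and $t=x^{(S_2)}$. Under both hypotheses, the density of $X$ is proportional to

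$$g(z,t)=G(u(z),v(t))+\chi(z)\chi'(t)\,\Gamma(u(z),v(t)).$$

Since $\frac12\min G\le g\le\bar g:=2\max G$, this density lies in $[1/\kappa_0,\kappa_0]$, with $\kappa_0=4\max G/\min G$. The two regression functions are

$$f_Z=\varepsilon\chi(z)F(u(z)),\qquad f_T=\varepsilon\chi'(t)F(v(t)).$$

We take $\varepsilon=c\ell$, so that both are $1$-Lipschitz and bounded by $\ell$.

For $i\in S_1$, let $V_i$ be the Lebesgue average of the variance of $f_Z$ along coordinate $i$. Its prior mean is $\varepsilon^2(\mathbb EF^2+O(\ell))$. Each of the $O(\ell^{-s})$ lattice cubes affects $V_i$ by $O(\varepsilon^2\ell^s)$, so the Efron–Stein inequality gives $\operatorname{Var}V_i=O(\varepsilon^4\ell^s)$. Thus, with prior probability $1-o(1)$,

$$\Delta_i\ge c_k^2V_i/\kappa_0\ge c\varepsilon^2\qquad\text{for all }i\in S_1. \tag{14}$$

The same holds for $f_T$ and $S_2$.

We generate the data by rejection sampling, and reveal the rejected points as well. Draw $Cn$ uniform points. Accept each with probability $g/\bar g$, and label the accepted ones. With probability $1-o(1)$ at least $n$ are accepted, and these give an independent sample. Together with (14), this proves (a) with $r=c\varepsilon^2$.

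**Step 3: small configurations carry no information.** Condition on the uniform points. Join two of them by a $z$-edge if their $z$-coordinates are within $\varrho\ell$, and define $t$-edges likewise. The outcomes in different connected components are independent. Call a component *good* if it is of one of these types:

- it has at most three points, and all its edges are of one kind;
- it has three points, and its only edges are a $z$-edge $\{1,2\}$ and a $t$-edge $\{2,3\}$.

**Claim.** *The outcomes in a good component have the same law under $f_Z$ and $f_T$.*

*Proof.* The three outcomes at a point have probabilities $1-g/\bar g$ and $g(1\pm f)/(2\bar g)$. So it suffices to match the moments

$$\mathbb E\prod_{i\in I}g(x_i)\prod_{i\in I'}f(x_i),\qquad I'\subset I .$$

They agree when $I'=\emptyset$. They vanish when $|I'|$ is odd, since reversing all signs in both fields preserves $g$. There remains the case $|I'|=2$, where we drop the factor $\varepsilon^2$. If $I$ is a pair with no edge, the moment is a product of two odd moments and vanishes.

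If a point has no $t$-edge, we can average over the second field at that point. This replaces

$$g,\quad gf_Z,\quad gf_T\qquad\text{by}\qquad w(u),\quad\chi H(u),\quad\chi A(u). \tag{15}$$

Symmetrically, at a point with no $z$-edge they become $w(v)$, $\chi'A(v)$ and $\chi'H(v)$.

Suppose that there are only $z$-edges, and that $I'=\{1,2\}$. By (15), the moment under $f_Z$ is $\mathbb E[\chi_1\chi_2H(u_1)H(u_2)w(u_3)]$, where the last factor is absent if $|I|=2$. Under $f_T$, $A$ replaces $H$. Condition on the positions of the sites. The moment vanishes unless $z_1$ and $z_2$ share a Voronoi cell. If they do, it equals $\psi_1\psi_2$ times $\mathbb EH^2$, $\mathbb EH^2\,\mathbb Ew$ or $\mathbb E[H^2w]$, according to whether the third point is absent, in another cell, or in the same cell. By (11), replacing $H$ by $A$ changes nothing. The case of only $t$-edges is symmetric.

Now consider the second type, with $I=\{1,2,3\}$. Average over the fields at $t_1$ and $z_3$, and put $\rho_Z=\mathbb E\chi_1\chi_2$ and $\rho_T=\mathbb E\chi'_2\chi'_3$. For $I'=\{1,2\}$, the moments under $f_Z$ and $f_T$ are

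$$\rho_Z\,\mathbb E\big[H(U)F(U)G(U,v_2)w(v_3)\big]\qquad\text{and}\qquad\rho_Z\,\mathbb E\big[\psi_2'^2A(U)\Gamma(U,v_2)F(v_2)w(v_3)\big].$$

Condition on the site positions of the second field. In both expressions, the expectation over classes is $\mathbb EH^2\,\mathbb Ew$. This follows from (12) if $t_2$ and $t_3$ share a cell, and from independence and (11) if they do not. Since $\mathbb E\psi_2'^2=1$, the moments agree. The case $I'=\{2,3\}$ is symmetric.

For $I'=\{1,3\}$, the two moments are

$$\rho_Z\rho_T\,\mathbb E[H(U)\Gamma(U,V)A(V)]\qquad\text{and}\qquad\rho_Z\rho_T\,\mathbb E[A(U)\Gamma(U,V)H(V)].$$

They agree because $\Gamma$ is symmetric. □

**Step 4: the other components are rare.** By Lemma 1, a component with $N$ points contributes at most $2N^4\ell^4$ to the squared Hellinger distance between the hypotheses.

A component with at most three points that is not good contains two points within $2\varrho\ell$ in both $z$ and $t$. The expected number of such pairs is at most $Cn^2\ell^{2s}$. Counting spanning trees, the expected number of components with $N\ge4$ points is at most $n(Cn\ell^s)^{N-1}$. Also $n\ell^s\to0$, since $s\ge5$.

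By subadditivity over components, the squared Hellinger distance between the two laws of the data is at most

$$C\ell^4\big(n^2\ell^{2s}+n^4\ell^{3s}\big)\le o(1)+Cc_1^{3s+4}.$$

For small $c_1$ this proves (b). Hence $R_n(\mathcal P_{\rm dens})\ge c\ell^2\asymp n^{-8/(3s+4)}$. ∎

### A.6 Corollary 1

The three rates follow from Theorems 1–3 with $L$ fixed. If $\hat J$ misses some $j\in S$, then $\mathcal E(\hat J)\ge\Delta_j$, which gives the recovery guarantee.

For the converse, we check that each prior satisfies $\min_{i\in S}\Delta_i\ge c\varepsilon^2$ on the event used in (a). In A.3, $\Delta_i=c_k^22^{-s}\varepsilon^2$. In A.5, this is (14). In A.4, repeat the argument on useful cubes with $J=[p]\setminus\{i\}$. Each cube is then useful with probability at least $2^{-p}$, which is a constant because $p$ is fixed. In each case, (b) shows that every selector misses $S$ with probability at least $1/3-0.1$ for some distribution with this property. ∎
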